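# Dimension-free reverse direct exponents for testing a quantum state against product states

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider testing $n$ copies of a bipartite quantum state against product states. Schmitt, Girardi and Burri obtained the reverse direct exponent of this problem in finite dimensions, for a restricted range of rates. We determine it at every positive rate and on arbitrary separable Hilbert spaces. The alternative hypothesis may be enlarged to all states that are invariant under permutations of the $B$ systems. For bounded rates and exponents, the number of copies needed to come within $\varepsilon$ of the optimal trade-off is bounded independently of the state and the dimensions. For Rényi orders $s\in(0,1/2]$, we also prove an explicit finite-$n$ bound that depends on the state only through its doubly minimized Petz Rényi lautum information. For $s<1/2$, its remainder grows as $n^{(1-2s)/(1-s)}$, and no dimension-free bound can have a smaller power.

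## I. Introduction

### A. Motivation and background

In correlation detection, one must distinguish $\rho_{AB}^{\otimes n}$ from $\sigma_A^{\otimes n}\otimes\tau_B^{\otimes n}$, where $\sigma_A$ and $\tau_B$ are unknown. Let $\hat\beta_n(\varepsilon)$ be the least worst-case type-II error among tests with type-I error at most $\varepsilon$. Schmitt, Girardi and Burri [1] related its decay to the *doubly minimized Petz Rényi lautum information* (PRLI),

$$L_s\equiv L_s^{\downarrow\downarrow}(A:B)_\rho:=\inf_{\sigma_A,\tau_B}D_s(\sigma_A\otimes\tau_B\|\rho_{AB}).$$

For finite-dimensional $A$ and $B$, their main result [1, Theorem 6] reads

$$\lim_{n\to\infty}-\frac1n\log\hat\beta_n(e^{-nR})=\sup_{s\in(0,1)}\frac{1-s}{s}(L_s-R),\qquad R\in(0,R^L_{1/2})\cup(T(A:B)_\rho,\infty).\tag{1}$$

Here $R^L_{1/2}:=L_{1/2}-\frac14\frac{\partial}{\partial s^-}L_s|_{s=1/2}$, and $T(A:B)_\rho:=\inf_{\sigma,\tau}D(\sigma\otimes\tau\|\rho)$ is the *tumula information*. The analogous statement for the direct exponent is due to Burri [2], following classical work of Tomamichel and Hayashi [3].

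On finite classical alphabets, the exponent at every rate is that of the hardest single alternative [4], and the formula in (1) can fail at intermediate rates [5]. The quantum candidate is therefore

$$E_\rho(R):=\inf_{\sigma_A,\tau_B}\ \sup_{s\in(0,1)}\frac{1-s}{s}\big(D_s(\sigma_A\otimes\tau_B\|\rho_{AB})-R\big).\tag{2}$$

Its achievability is not automatic, because a quantum composite alternative can be strictly harder than each of its members [6].

Dimension is a second restriction. The tests in [1, 2] use the universal permutation invariant state [7], at the cost of a factor $\binom{n+d_A^2-1}{n}\binom{n+d_B^2-1}{n}$. For fixed $n$, the resulting bounds become trivial as the dimensions grow. This raises the question whether the exponent says anything when there are too few copies to estimate the marginals.

### B. Overview of results

We show that it does. Table I compares our results with (1).

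| Reference | Spaces | Range | Loss in $-\log\hat\beta_n$ |
|---|---|---|---|
| [1] | finite-dimensional | rates in (1) | $O((d_A^2+d_B^2)\log n)$ at fixed order $s$ |
| Theorem 3 | separable | all $R>0$ | $\varepsilon n$, with $R$ lowered by $\varepsilon$; the threshold on $n$ is uniform for bounded rates and exponents |
| Theorem 5 | separable | orders $s<1/2$ | $\frac{(1-s)^2}{s(1-2s)}e^{L_s}\,n^{\frac{1-2s}{1-s}}$ for all $n$ |

*Table I. Achievability results for the reverse direct exponent. The last two rows hold against all states invariant under permutations of the $B$ systems.*

Theorem 3 identifies the exponent as $E_\rho(R)$ and shows that it is achieved uniformly in the state and the dimensions. Its proof gives no practical estimate of the threshold on $n$. Theorem 5 is explicit, and it covers every rate in $(0,R^L_{1/2})$. Proposition 6 shows that its power of $n$ is optimal. As corollaries, we obtain the Sanov exponent in infinite dimensions and a dimension-free sample complexity.

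Several of our tools come from earlier work.

- We use a one-shot inequality of Cheng and Liu [8].
- One step in the proof of Theorem 1 follows Beigi's interpolation argument [12].
- Theorem 2 adapts the energy-decrement proof of weak regularity, with bounded approximants [13].
- The Hilbert–Schmidt estimate in Lemma 8 resembles second-moment calculations for randomly permuted classical data [15].
- The contour deformation in Lemma 10 is the one behind the Cauchy–Fantappiè–Leray formula [14]. We add the Rényi order as a further complex variable.

*Outline.* Section II fixes notation and quotes known results. Section III states two structural theorems, and Section IV applies them to hypothesis testing. The proofs are in the appendices.

## II. Preliminaries

### A. Notation

Hilbert spaces are separable, and logarithms are natural. Real and complex powers of a positive operator are taken on its support. We write $\|\cdot\|_p$ for Schatten norms and abbreviate

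$$\|X\|_{(z)}:=\|X\|_{1/\operatorname{Re}z}\qquad(0\le\operatorname{Re}z\le1).$$

An *operator Schmidt decomposition* is an expansion $H_{AB}=\sum_i\kappa_iX_i\otimes Y_i$ with $\kappa_i\ge0$ and Hilbert–Schmidt orthonormal families $(X_i)$ and $(Y_i)$. The norm $\|H\|_{\rm Sch}:=\max_i\kappa_i$ is unchanged by adjoints and by multiplication with product unitaries.

Let $\mathcal E_n$ be the average of conjugations by all permutations of $B_1,\dots,B_n$, with $A^n$ left untouched. It contracts every Schatten norm. Let $\mathcal I_n$ be the convex set of states on $A^nB^n$ fixed by $\mathcal E_n$.

### B. Divergences and known inequalities

For $s\in(0,1)$, put $Q_s(\omega\|\rho):=\operatorname{Tr}[\omega^s\rho^{1-s}]$ and $D_s:=\frac1{s-1}\log Q_s$. The function $Q_s$ is log-convex in $s$ and concave in $\omega$. As $s\to1^-$, $D_s$ tends to the relative entropy $D$. We use three further facts.

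**(F1)** [11] For positive trace-class $X,Y$, $t\in(0,1]$ and $q\ge1$,
$$\|X^t-Y^t\|_q\le\big\||X-Y|^t\big\|_q .$$
By Hölder's inequality, positive operators of trace at most one therefore satisfy
$$|Q_s(\omega\|\rho)-Q_s(\omega'\|\rho')|\le\|\omega-\omega'\|_1^s+\|\rho-\rho'\|_1^{1-s}.$$

**(F2)** Let $X=\sum_\lambda\lambda\Pi_\lambda$ and $Y=\sum_\mu\mu\Pi'_\mu$ be spectral decompositions of positive trace-class operators. Define
$$\operatorname{Err}(X,Y):=\inf_{0\le T\le1}\operatorname{Tr}[X(1-T)+YT],\qquad \operatorname{NS}(X,Y):=\sum_{\lambda,\mu}\min(\lambda,\mu)\operatorname{Tr}[\Pi_\lambda\Pi'_\mu].$$
Then, for $s\in(0,1)$ [8, Theorem 4.2],
$$\tfrac12\operatorname{NS}(X,Y)\le\operatorname{Err}(X,Y)\le\min\big\{2\operatorname{NS}(X,Y),\ \operatorname{Tr}[X^{1-s}Y^s]\big\}.$$
The lower bound originates in [9], and the second upper bound in [10].

**(F3)** (Three-lines theorem, see [12].) Let $F$ be a bounded holomorphic matrix function on a strip $0\le a_0\le\operatorname{Re}z\le a_1\le1$. If $\|F(z)\|_{(z)}\le M_j$ on $\operatorname{Re}z=a_j$, then $\|F(z)\|_{(z)}\le M_0^{1-\vartheta}M_1^\vartheta$ on $\operatorname{Re}z=(1-\vartheta)a_0+\vartheta a_1$. The same holds with any fixed norm.

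## III. Properties

The first theorem compares the PRLI with a minimization over all of $\mathcal I_n$.

**Theorem 1** (Divergence from invariant states). *Let $A,B$ be finite-dimensional, let $\rho_{AB}$ be a state, let $s\in(0,\frac12]$, and put $r:=\frac s{1-s}$. For all $n\ge1$ and $\omega\in\mathcal I_n$,*
$$e^{-D_s(\omega\|\rho^{\otimes n})}\le P_n:=\prod_{k=1}^n\Big[k^{-r}+\big(1-\tfrac1k\big)^re^{-L_s}\Big].\tag{3}$$

*Proof.* See Appendix A.1.

The second theorem splits the powers of a state into a part of bounded operator Schmidt rank and a part that is suppressed by random permutations.

**Theorem 2** (Regularity decomposition). *For $\delta\in(0,\frac18]$ and $\eta\in(0,1)$, there are $h\in\mathbb N$ and $C\ge1$, depending only on $\delta$ and $\eta$, with the following property. Let $A,B$ be finite-dimensional. Let $\rho_{AB}\ge0$ have trace at most one and all nonzero eigenvalues in $e^{\delta\mathbb Z}$. Then*
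$$\rho^z=\sum_{i=1}^hX_i(z)\otimes Y_i(z)+N(z),$$
*where $X_i,Y_i,N$ are entire with period $2\pi\mathrm i/\delta$, and*

*(a) $\|X_i(z)\|_{(z)}\le C$ and $\|Y_i(z)\|_{(z)}\le C$ for $0\le\operatorname{Re}z\le1$;*

*(b) $\|\mathcal E_k(N(z)^{\otimes k})\|_{(z)}\le C\eta^k$ for all $k\ge0$ and $\delta\le\operatorname{Re}z\le1-\delta$.*

*Proof.* See Appendix A.2.

## IV. Operational interpretation in binary quantum state discrimination

### A. Composite asymmetric hypothesis testing

The null hypothesis is $\{\rho_{AB}^{\otimes n}\}$. The alternative hypothesis is any set $H_1^n$ with
$$\{\sigma_A^{\otimes n}\otimes\tau_B^{\otimes n}\}_{\sigma_A,\tau_B}\subseteq H_1^n\subseteq\mathcal I_n.\tag{4}$$
This includes both alternatives of [1, Theorem 6]. A test $0\le T\le1$ has errors
$$\alpha_n(T):=\operatorname{Tr}[\rho^{\otimes n}(1-T)],\qquad\beta_n(T):=\sup_{\omega\in H_1^n}\operatorname{Tr}[\omega T].$$
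We put $\hat\beta_n(\varepsilon):=\inf\{\beta_n(T):\alpha_n(T)\le\varepsilon\}$, and define $\hat\alpha_n(\varepsilon)$ with the roles exchanged.

### B. The exponent at all rates

**Theorem 3** (Dimension-free reverse direct exponent). *Let $H_1^n$ satisfy (4).*

*(a) For all $\Lambda,\varepsilon>0$, there is $n_0=n_0(\Lambda,\varepsilon)$ with the following property. Let $\rho_{AB}$ be any state on separable Hilbert spaces, and let $R,E\in[0,\Lambda]$ satisfy $E\le E_\rho(R)$. For every $n\ge n_0$, some test satisfies*
$$\alpha_n(T)\le e^{-n(R-\varepsilon)},\qquad\beta_n(T)\le e^{-n(E-\varepsilon)}.$$

*(b) For every such state and every $R\in(0,\infty)$,*
$$\lim_{n\to\infty}-\frac1n\log\hat\beta_n(e^{-nR})=E_\rho(R).$$

*Proof.* See Appendix B.1.

**Corollary 4** (Sanov exponent). *For every state on separable Hilbert spaces and every $H_1^n$ satisfying (4),*
$$\lim_{\varepsilon\to0^+}\liminf_{n\to\infty}-\frac1n\log\hat\alpha_n(\varepsilon)=T(A:B)_\rho .$$

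*Proof.* See Appendix B.2.

### C. Finite numbers of copies

**Theorem 5** (Explicit bound). *Let $\rho_{AB}$ be a state on separable Hilbert spaces, and let $H_1^n$ satisfy (4). Let $s\in(0,\frac12]$, with $r$ and $P_n$ as in Theorem 1. For all $n\ge1$ and $\varepsilon>0$,*
$$\hat\beta_n(\varepsilon)\le(P_n/\varepsilon)^{1/r}.$$
*In particular, for $s<\frac12$ and $R>0$,*
$$-\log\hat\beta_n(e^{-nR})\ge n\,\frac{1-s}{s}(L_s-R)-\frac{(1-s)^2}{s(1-2s)}\,e^{L_s}\,n^{\frac{1-2s}{1-s}}.\tag{5}$$
*For $s=\frac12$, the same holds with remainder $e^{L_{1/2}}(1+\log n)$.*

*Proof.* See Appendix B.3.

In finite dimensions and for $0<R<R^L_{1/2}$, the supremum in (1) is attained at some $s\in(0,\frac12)$ [1, Appendix B.2]. At that order, the leading term of (5) is exactly $nE_\rho(R)$.

**Proposition 6** (Optimality of the remainder). *Let $s\in(0,\frac12)$, and let $H_1^n$ satisfy (4). There are $R,c>0$ and finite-dimensional classical states $\rho_n$, with $L_s(\rho_n)\le\log2$ and $R<R^L_{1/2}(\rho_n)$, such that for the null hypothesis $\rho_n^{\otimes n}$ and all large $n$,*
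$$-\log\hat\beta_n(e^{-nR})\le n\,\frac{1-s}{s}\big(L_s(\rho_n)-R\big)-c\,n^{\frac{1-2s}{1-s}}.$$

*Proof.* See Appendix B.4.

The dimension of $\rho_n$ grows with $n$. For a fixed finite-dimensional state, the logarithmic remainder of [1] is eventually smaller than the one in (5).

**Corollary 7** (Sample complexity). *In the setting of Theorem 5, suppose $0<L_{1/2}\le1$ and $0<\varepsilon<\frac14$. The least $n$ at which both errors can be at most $\varepsilon$ satisfies*
$$\frac{\log(1/(4\varepsilon))}{L_{1/2}}\le n\le2+\frac{6\log(1/\varepsilon)}{L_{1/2}}.$$

*Proof.* See Appendix B.3.

## Appendix A: Proofs of properties

### 1. Proof of Theorem 1

By (F1), we may assume $\rho>0$. Put
$$p:=\frac1{1-s}=1+r,\qquad K:=\rho^{1-s},\qquad Z_n:=\mathcal E_n(K^{\otimes n})>0 .$$
Let $\xi=\sigma\otimes\tau$ maximize $\operatorname{Tr}[K\xi^s]$ over product states, with maximum $\kappa$. Then $\kappa^p=e^{-L_s}$. The equality case of Hölder's inequality gives
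$$\operatorname{Tr}_B[K\tau^s]=\kappa\sigma^{1-s},\qquad\operatorname{Tr}_A[K\sigma^s]=\kappa\tau^{1-s}.\tag{6}$$
In particular, $\sigma,\tau>0$.

For $\omega\in\mathcal I_n$, the operator $\omega^s$ is fixed by $\mathcal E_n$. Hence
$$e^{-D_s(\omega\|\rho^{\otimes n})}=\operatorname{Tr}[\omega^sZ_n]^p\le\operatorname{Tr}Z_n^p .$$
Since $\operatorname{Tr}Z_1^p=1$, it suffices to prove, for $n\ge2$ and $Z:=Z_{n-1}$, that
$$\operatorname{Tr}Z_n^p\le\big[n^{-r}+(1-\tfrac1n)^r\kappa^p\big]\operatorname{Tr}Z^p.\tag{7}$$

**Step 1: Expansion along the last copy.** Let $S_j$ act as $K$ on $A_nB_j$ and as $Z$ on all other systems. Then
$$Z_n=\frac1n\sum_{j=1}^nS_j=\frac1nS_n+\Big(1-\frac1n\Big)\bar S,\qquad\bar S:=\frac1{n-1}\sum_{j<n}S_j .$$
Exchanging $B_j$ and $B_n$ maps $S_j$ to $S_n$ and fixes $Z_n$. Therefore $\operatorname{Tr}Z_n^p=\operatorname{Tr}[S_nZ_n^r]$. By (F1),
$$\big\|Z_n^r-(1-\tfrac1n)^r\bar S^r\big\|_{1/s}\le n^{-r}\|S_n\|_p^r .$$
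Hölder's inequality and $\operatorname{Tr}S_n^p=\operatorname{Tr}Z^p$ now give
$$\operatorname{Tr}Z_n^p\le n^{-r}\operatorname{Tr}Z^p+(1-\tfrac1n)^r\operatorname{Tr}[S_n\bar S^r].$$
It remains to show that $\operatorname{Tr}[S_n\bar S^r]\le\kappa^p\operatorname{Tr}Z^p$.

**Step 2: Linearization.** Put $V:=\kappa\,\xi^{1-s}_{A_nB_n}\otimes Z$ and $c:=\frac{r-1}2+\mathrm it$. For $x,y>0$,
$$\frac{x^r-y^r}{x-y}=r\int x^cy^{\bar c}\,d\mu(t),\qquad d\mu(t)=\frac{\sin\pi r}{r(\cosh2\pi t+\cos\pi r)}\,dt .$$
This is the Fourier representation of $\sinh(ru/2)/\sinh(u/2)$, and $\mu$ is a probability measure. For $r=1$, take the point mass at $0$. The operator concave function $x^r$ lies below its tangent at $V$, so
$$\bar S^r\le(1-r)V^r+r\int V^c\bar SV^{\bar c}\,d\mu(t).$$
We have $\operatorname{Tr}[S_nV^r]=\kappa^r\operatorname{Tr}[K\xi^s]\operatorname{Tr}Z^p=\kappa^p\operatorname{Tr}Z^p$. It thus suffices to prove, for all $t$ and $j<n$, that
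$$\operatorname{Tr}[V^{\bar c}S_nV^cS_j]\le\kappa^p\operatorname{Tr}Z^p.\tag{8}$$

**Step 3: Interpolation.** Put $K':=\xi^{(1-s)\bar c}K\xi^{(1-s)c}\ge0$. Then $V^{\bar c}S_nV^c=\kappa^{r-1}K'_{A_nB_n}\otimes Z^r$. By (6),
$$\operatorname{Tr}_B[K'\tau^{1-s}]=\kappa\sigma^s,\qquad\operatorname{Tr}_A[K'\sigma^{1-s}]=\kappa\tau^s.\tag{9}$$
Consider the map on $B$ given by
$$y\mapsto\kappa^{-2}\operatorname{Tr}_A\big[K\operatorname{Tr}_B[K'y]\big].$$
It is a composition of two maps, each of which is a completely positive map composed with a transposition. Hence it is completely positive. Let $\Gamma$ be this map acting on one $B$ system of $Z$, and let $g$ be $\tau$ acting on the same system. Tracing out $A_nB_n$ shows that the left side of (8) equals $\kappa^p\operatorname{Tr}[Z^r\Gamma(Z)]$.

By (6) and (9), $\Gamma(g^{1-s})=g^{1-s}$ and $\Gamma^\dagger(g^s)=g^s$. With $g_z:=g^{(z-1+s)/2}$, define
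$$\Gamma_z(X):=g_z\,\Gamma(g_z^{-1}Xg_z^{-1})\,g_z .$$
The completely positive maps $\Gamma_0$ and $\Gamma_1$ are unital and trace preserving, respectively. An imaginary shift of $z$ only inserts unitaries. So $F(z):=\Gamma_z(Z^{pz})$ satisfies $\|F\|_\infty\le1$ on $\operatorname{Re}z=0$ and $\|F\|_1\le\operatorname{Tr}Z^p$ on $\operatorname{Re}z=1$.

At $z=1-s$, (F3) gives $\|\Gamma(Z)\|_p\le\|Z\|_p$. Hölder's inequality yields (8), and (7) follows. ∎

### 2. Proof of Theorem 2

Throughout, "periodic" means entire with period $2\pi\mathrm i/\delta$.

**Lemma 8** (Small Schmidt norm). *Let $H$ be periodic, let $b\ge1$, and let $0<\theta\le\frac12$. Suppose that $\|H(z)\|_{(z)}\le b$ for $0\le\operatorname{Re}z\le1$, and that $\|H(z)\|_{\rm Sch}\le\theta$ for $\operatorname{Re}z=\frac12$. Then*
$$\|\mathcal E_k(H(z)^{\otimes k})\|_{(z)}\le e^{1/\theta^2}\big(b(2\theta)^{2\delta}\big)^k\qquad(\delta\le\operatorname{Re}z\le1-\delta).$$

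*Proof.* After dividing $H$ by $b$, we may assume $b=1$. On $\operatorname{Re}z=\frac12$, the Schmidt coefficients satisfy $\kappa_i\le\theta$ and $\sum_i\kappa_i^2\le1$.

The map $\mathcal E_k$ projects the $k$-th tensor power of the Hilbert–Schmidt space of $B$ onto its symmetric subspace. Hence $\|\mathcal E_k(H^{\otimes k})\|_2^2$ is the coefficient of $x^k$ in $\prod_i(1-x\kappa_i^2)^{-1}$. Evaluating at $x=1/(2\theta^2)$ bounds this coefficient by $(2\theta^2)^ke^{1/\theta^2}$.

On $\operatorname{Re}z\in\{0,1\}$, the norm is at most $1$. Now apply (F3), in which the middle line has weight at least $2\delta$. ∎

Let $\gamma_A$ be obtained from $\frac12(\rho_A+1/d_A)$ by rounding its eigenvalues down to $e^{\delta\mathbb Z}$. Then $\gamma_A>0$, $\operatorname{Tr}\gamma_A\le1$ and $\rho_A\le4\gamma_A$. Define $\gamma_B$ in the same way, and put $\gamma:=\gamma_A\otimes\gamma_B$.

Call $H$ *$b$-dominated* if
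$$\operatorname{Tr}_B[H^\dagger H]\le b^2\gamma_A,\qquad\operatorname{Tr}_A[H^\dagger H]\le b^2\gamma_B .$$
The first condition says that $\|H(x\otimes1)\|_2\le b\|\gamma_A^{1/2}x\|_2$ for all $x$, and the second is analogous. So the least such $b$ is a norm of $H$.

In any Schmidt decomposition, $\operatorname{Tr}_B[H^\dagger H]=\sum_i\kappa_i^2X_i^\dagger X_i$, and likewise for the other marginal. Hence each nonzero Schmidt term of a $b$-dominated operator has the form
$$\kappa\,(x\otimes y)\gamma^{1/2},\qquad\|x\|_\infty,\|y\|_\infty\le b/\kappa,\tag{10}$$
where $\kappa$ is its Schmidt coefficient.

**Lemma 9** (Weak regularity). *Let $\theta\in(0,1)$. Let $W$ be a contraction with $\gamma W\gamma^{-1}=cW$ for some $c>0$. Then there is a contraction $W'=\sum_ix_i\otimes y_i$ such that*
$$\|(W-W')\gamma^{1/2}\|_{\rm Sch}\le\theta .$$
*The number of terms and the norms $\|x_i\|_\infty,\|y_i\|_\infty$ are bounded in terms of $\theta$ alone.*

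*Proof.* Equip $\mathcal H:=\{X:\gamma X\gamma^{-1}=cX\}$ with the Hilbert norm $\|X\|_\gamma:=\|X\gamma^{1/2}\|_2\le\|X\|_\infty$. An element of $\mathcal H$ is a direct sum of blocks $X_\mu$, which map the $\mu$-eigenspace of $\gamma$ into the $c\mu$-eigenspace. Moreover, $\|X\|_\gamma^2=\sum_\mu\mu\|X_\mu\|_2^2$.

The nearest contraction to $X$ in $\mathcal H$ is therefore obtained by clipping singular values. It equals $Xf(X^\dagger X)$, where $f(t):=\min(1,t^{-1/2})$. Clipping is a projection onto a convex set containing $W$, so it does not increase the distance to $W$.

We construct contractions $W_j\in\mathcal H$, starting from $W_0=0$. Suppose that $H:=(W-W_j)\gamma^{1/2}$ has largest Schmidt coefficient $\kappa>\theta$.

Let $\mathcal K^A_\nu$ and $\mathcal K^B_\nu$ be the eigenspaces of conjugation by $\gamma_A$ and by $\gamma_B$. On each side they are Hilbert–Schmidt orthogonal, and $H\in\mathcal H=\bigoplus_\nu\mathcal K^A_\nu\otimes\mathcal K^B_{c/\nu}$. So $H$ has a Schmidt decomposition with all terms in $\mathcal H$.

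Since $H$ is $2$-dominated, a largest term has the form (10) with $b=2$. The operator $X:=W_j+\kappa\,x\otimes y$ lies in $\mathcal H$ and satisfies
$$\|X\|_\infty\le1+4/\theta,\qquad\|W-X\|_\gamma^2=\|W-W_j\|_\gamma^2-\kappa^2 .$$

Fix a polynomial $g$, depending only on $\theta$, such that $0\le g\le f$ and $\sqrt t\,(f(t)-g(t))\le\theta^2/8$ on $[0,(1+4/\theta)^2]$. Then $W_{j+1}:=Xg(X^\dagger X)$ is a contraction in $\mathcal H$, within $\theta^2/8$ of the clipped operator. Distances between contractions are at most $2$, so
$$\|W-W_{j+1}\|_\gamma^2\le\|W-W_j\|_\gamma^2-\theta^2/2 .$$
The process stops within $2/\theta^2$ steps. Each step adds one bounded product operator and applies a fixed polynomial in $X$ and $X^\dagger$. This gives the claimed bounds. ∎

We now prove the theorem.

**Step 1: Fourier components.** Let $\Pi_\lambda$ (for $\lambda>0$) and $\Pi'_\mu$ be the spectral projections of $\rho$ and $\gamma$. Write $\operatorname{avg}$ for the mean over an interval of length $2\pi/\delta$. For $m\in\mathbb Z$, put
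$$V_m:=\operatorname{avg}_u\,e^{-\mathrm i\delta mu}\rho^{\mathrm iu}\gamma^{-\mathrm iu}=\sum_\lambda\Pi_\lambda\Pi'_{\lambda e^{-\delta m}}.$$
These operators are contractions, and
$$\rho^zV_m=e^{\delta mz}V_m\gamma^z,\qquad\sum_m\rho^zV_m=\rho^z.\tag{11}$$
For an integer $M$ to be chosen, put $V:=\sum_{|m|\le M}V_m$ and $H_1(z):=\rho^z-V^\dagger\rho^zV$. For $0\le\operatorname{Re}z\le1$,
$$\|H_1(z)\|_{(z)}\le b_1:=1+(2M+1)^2 .$$

**Step 2: The tails.** Let $\operatorname{Re}z=\frac12$. Write $G(z):=\rho^z(1-V)=G_++G_-$, where $G_\pm:=\sum_{\pm m>M}\rho^zV_m$. By (11),
$$\|G_-\|_2\le g_M,\qquad\|G_+\gamma^{1/2}\|_1\le g_M,\qquad g_M:=\sum_{m>M}e^{-\delta m/2}.$$

Every operator $\rho^{z+\mathrm iu}\gamma^{-\mathrm iu}$ is $2$-dominated. Hence $G(z)$ is $b$-dominated with $b:=4M+4$. Apply (10) to its largest Schmidt coefficient $\kappa\le b$. If $\kappa>0$, then
$$\kappa=\operatorname{Tr}\big[G(z)\gamma^{1/2}(x\otimes y)^\dagger\big]\le\|G_-\|_2+\frac{b^2}{\kappa^2}\|G_+\gamma^{1/2}\|_1\le\frac{2b^2g_M}{\kappa^2}.$$
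Thus $\|G(z)\|_{\rm Sch}\le(2b^2g_M)^{1/3}$. Next,
$$H_1(z)=G(z)+(1-V)^\dagger\rho^zV=G(z)+\sum_{|m|\le M}\operatorname{avg}_u\,e^{-\mathrm i\delta mu}\,G(\bar z-\mathrm iu)^\dagger\gamma^{-\mathrm iu}.$$
Since $\gamma^{-\mathrm iu}$ is a product unitary,
$$\|H_1(z)\|_{\rm Sch}\le\theta_1:=(2M+2)(2b^2g_M)^{1/3}.$$
Here $\theta_1$ decays exponentially in $M$, while $b_1$ grows polynomially. Fix $M=M(\delta,\eta)$ such that $b_1(2\theta_1)^{2\delta}\le\eta/2$.

**Step 3: The central part.** By (11),
$$V^\dagger\rho^zV=\sum_{|m|,|l|\le M}e^{\delta mz}W_{lm}\gamma^z,\qquad W_{lm}:=V_l^\dagger V_m=\sum_\lambda\Pi'_{\lambda e^{-\delta l}}\Pi_\lambda\Pi'_{\lambda e^{-\delta m}}.$$
We have $\gamma W_{lm}\gamma^{-1}=e^{\delta(m-l)}W_{lm}$, so Lemma 9 provides approximants $W'_{lm}$. Put
$$H_2(z):=\sum_{l,m}e^{\delta mz}(W_{lm}-W'_{lm})\gamma^z,\qquad b_2:=2(2M+1)^2e^{\delta M}.$$
Then $\|H_2(z)\|_{(z)}\le b_2$ on the strip, and $\|H_2(z)\|_{\rm Sch}\le b_2\theta$ on its middle line. Fix $\theta=\theta(\delta,\eta)$ such that $b_2(2b_2\theta)^{2\delta}\le\eta/2$.

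**Step 4: Conclusion.** Put $N:=H_1+H_2$. Then $\rho^z-N(z)$ is a sum of boundedly many terms $e^{\delta mz}x\gamma_A^z\otimes y\gamma_B^z$ with bounded $m,x,y$. This proves (a).

The map $\mathcal E_k$ is a contraction, and it absorbs averages over the permutations of any subset of the copies. Expanding the tensor power therefore gives
$$\|\mathcal E_k(N^{\otimes k})\|_{(z)}\le\sum_{j=0}^k\binom kj\|\mathcal E_j(H_1^{\otimes j})\|_{(z)}\,\|\mathcal E_{k-j}(H_2^{\otimes(k-j)})\|_{(z)}.$$
By Lemma 8, this is at most $C\eta^k$, which proves (b). ∎

## Appendix B: Proofs for hypothesis testing

For achievability we take $H_1^n=\mathcal I_n$ and use two reductions.

*Truncation.* Choose finite-rank projections increasing to the identity on $A$ and on $B$. Consider the local channels that keep the projected part and replace the rest by a fixed state in that subspace. They map $\rho$ to finite-dimensional states $\rho_k$ with $\|\rho_k-\rho\|_1\to0$. They also map invariant states to invariant states. So any error bounds achievable for $\rho_k$ are achievable for $\rho$.

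*Minimax.* In finite dimensions and for $u,v>0$, the minimax theorem gives
$$\min_T\big(u\,\alpha_n(T)+v\,\beta_n(T)\big)=\max_{\omega\in\mathcal I_n}\operatorname{Err}(u\rho^{\otimes n},v\omega).\tag{12}$$

### 1. Proof of Theorem 3

Let $\Sigma$ be the compact cylinder $\{\delta\le\operatorname{Re}z\le1-\delta\}$ modulo $2\pi\mathrm i/\delta$. Let $\mathbb S$ be the unit sphere of $\mathbb C^h$, with normalized measure $d\zeta$. Write $\zeta\cdot w:=\sum_i\zeta_iw_i$.

**Lemma 10** (Contour deformation). *Let $w:\Sigma\times\mathbb S\to\mathbb C^h$ be smooth with $\zeta\cdot w(z,\zeta)=1$. Let $\chi:\Sigma\times\mathbb S\to[0,1]$ be smooth, equal to $0$ on $\operatorname{Re}z=\delta$ and to $1$ on $\operatorname{Re}z=1-\delta$. Let $f$ be holomorphic on $\{0<\operatorname{Re}z<1\}\times\mathbb C^{2h}$, with period $2\pi\mathrm i/\delta$ in $z$. Then*
$$\Big|\operatorname{avg}_t\int_{\mathbb S}f(1-\delta+\mathrm it,\zeta,\bar\zeta)\,d\zeta\Big|\le C'\sup_{0<\chi(z,\zeta)<1}|f(z,\zeta,w(z,\zeta))|,$$
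*where $C'$ depends only on $\delta$, $h$, and bounds on the $C^1$ norms of $w$ and $\chi$.*

*Proof.* On the complex manifold $\{\zeta\cdot w=1\}\subset\mathbb C^{2h}$, consider the Leray form
$$\Omega:=\sum_j(-1)^jw_j\bigwedge_{i\ne j}dw_i\wedge\bigwedge_id\zeta_i .$$
On the product of this manifold with the open cylinder, $\Theta:=f\,dz\wedge\Omega$ is holomorphic of top degree. It is therefore closed.

On $\{w=\bar\zeta\}$, the form $\Omega$ is a nonzero constant multiple of surface measure [14]. So the average in the lemma is a constant times the integral of $\Theta$ over the cycle $\{\operatorname{Re}z=1-\delta,\ w=\bar\zeta\}$.

The linear homotopy from $\bar\zeta$ to $w(z,\zeta)$ preserves $\zeta\cdot w=1$, so it does not change this integral. Put $\Psi(z,\zeta):=(z,\zeta,w(z,\zeta))$. By Stokes' theorem, the integral equals, up to sign,
$$\int_{\partial(\Sigma\times\mathbb S)}\chi\,\Psi^*\Theta=\int_{\Sigma\times\mathbb S}d\chi\wedge\Psi^*\Theta .$$
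Finally, $d\chi$ vanishes at interior points where $\chi\in\{0,1\}$. ∎

#### a. Proof of achievability

We prove part (a) with $11\varepsilon$ in place of $\varepsilon$, assuming $\varepsilon<1$. Choose $\delta\le\min(\varepsilon,\frac18)$ such that $e^{4\delta\Lambda}\le1+\varepsilon$. Put
$$\eta:=\varepsilon e^{-\Lambda},\qquad J:=[2\delta,1-2\delta],\qquad\ell(z):=zR+(1-z)E .$$
All constants below, including those in $O(\cdot)$, depend only on $\Lambda$ and $\varepsilon$. We write $a:=\operatorname{Re}z$.

**Step 1: Reductions.** For a product state $\xi$, the function $a\mapsto\ell(a)+\log\operatorname{Tr}[\rho^a\xi^{1-a}]$ is convex and at most $\Lambda$ on $(0,1)$. Its infimum is at most $0$, because $E\le E_\rho(R)$. Replacing $a$ by $(1-4\delta)a+4\delta\cdot\frac12$ shows that its minimum on $J$ is at most $4\delta\Lambda$.

By truncation and (F1), we may thus assume that $A,B$ are finite-dimensional and that
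$$\min_{a\in J}e^{\ell(a)}\operatorname{Tr}[\rho^a\xi^{1-a}]\le1+2\varepsilon\quad\text{for all product states }\xi.\tag{13}$$

Fix $\omega\in\mathcal I_n$. Round $R$ and $E$ down to $\delta\mathbb Z$, and round the nonzero eigenvalues of $\rho$ and $\omega$ down to $e^{\delta\mathbb Z}$. This preserves (13) and the invariance of $\omega$. It decreases $\operatorname{Err}(e^{nR}\rho^{\otimes n},e^{nE}\omega)$ by a factor of at most $e^{2\delta n}$. By (12) and (F2), it suffices to prove for the rounded objects that
$$\operatorname{NS}(e^{nR}\rho^{\otimes n},e^{nE}\omega)\le O\big((n+1)^he^{8\varepsilon n}\big),\tag{14}$$
where $h$ is given by Theorem 2.

**Step 2: An integral representation.** The series $\Phi(z):=\sum_{m\in\mathbb Z}\min(1,e^{\delta m})e^{-\delta mz}$ is holomorphic for $0<a<1$. For $\lambda,\mu\in e^{\delta\mathbb Z}$, the mean of $\Phi(z)\lambda^z\mu^{1-z}$ over a vertical period is $\min(\lambda,\mu)$. So the left side of (14) is the mean of
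$$\Phi(z)\,e^{n\ell(z)}\operatorname{Tr}[\omega^{1-z}(\rho^z)^{\otimes n}].$$

Insert the decomposition of Theorem 2, and put $X(z,\zeta):=\sum_i\zeta_iX_i(z)$ and $Y(z,w):=\sum_iw_iY_i(z)$. The projection onto the symmetric subspace of $(\mathbb C^h)^{\otimes j}$ is $\binom{j+h-1}{j}\int|\zeta\rangle\langle\zeta|^{\otimes j}d\zeta$. Hence
$$\mathcal E_j\Big(\big(\textstyle\sum_iX_i\otimes Y_i\big)^{\otimes j}\Big)=\displaystyle\binom{j+h-1}{j}\int_{\mathbb S}\big(X(z,\zeta)\otimes Y(z,\bar\zeta)\big)^{\otimes j}d\zeta .$$
Since $\omega^{1-z}$ is invariant, the left side of (14) equals the average in Lemma 10 for
$$f(z,\zeta,w):=\Phi(z)e^{n\ell(z)}\sum_{I\subseteq\{1,\dots,n\}}\binom{|I|+h-1}{|I|}\operatorname{Tr}\Big[\omega^{1-z}\Big(\big(X(z,\zeta)\otimes Y(z,w)\big)^{\otimes I}\otimes\mathcal E_{n-|I|}\big(N(z)^{\otimes I^c}\big)\Big)\Big].$$
For $z\in\Sigma$, Hölder's inequality and Theorem 2(b) give
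$$|f|\le O\big((n+1)^h\big)\Big[e^{\ell(a)}\|X(z,\zeta)\|_{(z)}\|Y(z,w)\|_{(z)}+\varepsilon\Big]^n.\tag{15}$$
It remains to choose $w$ and $\chi$ so that the bracket is at most $e^{8\varepsilon}$ wherever $0<\chi<1$.

To avoid small denominators, enlarge $A$ to $\hat A:=A\oplus\mathbb C^h$, and extend $\rho$ and $N$ by zero. Put
$$\hat X_i(z):=X_i(z)\oplus\frac{\eta}{hC}|i\rangle\langle i|,\qquad\hat X(z,\zeta):=\sum_i\zeta_i\hat X_i(z).$$
On $\Sigma\times\mathbb S$, the norm $c(z,\zeta):=\|\hat X(z,\zeta)\|_{(z)}$ lies between two positive constants. It is also at least $\|X(z,\zeta)\|_{(z)}$.

Pairing Theorem 2(b) with $(x\otimes y)^{\otimes k}$ and taking $k$-th roots gives
$$|\operatorname{Tr}[N(z)(x\otimes y)]|\le\eta\|x\|_{(1-z)}\|y\|_{(1-z)}.$$
Consequently, if $\|x\|_{(1-z)}\le1$ and $u_i:=\operatorname{Tr}[\hat X_i(z)x]$, then
$$\|Y(z,u)\|_{(z)}\le\|\operatorname{Tr}_{\hat A}[\rho^zx]\|_{(z)}+2\eta.\tag{16}$$
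One $\eta$ comes from $N$, and the other from the added block.

**Step 3: A continuous choice of order.** For a block-diagonal state $\sigma$ on $\hat A$, define
$$\phi_\sigma(a):=e^{\ell(a)}\max_\tau\operatorname{Tr}[\rho^a(\sigma\otimes\tau)^{1-a}].$$
This function is convex on $(0,1)$, with values in $[0,e^\Lambda]$. It is therefore $e^\Lambda/\delta$-Lipschitz on $[\delta,1-\delta]$.

The expression $e^{\ell(a)}\operatorname{Tr}[\rho^a(\sigma\otimes\tau)^{1-a}]$ is convex in $a$ and concave in $\tau$. The minimax theorem and (13) give $\min_J\phi_\sigma\le1+2\varepsilon$.

Let $a_\sigma$ be the minimizer of $\phi_\sigma(a)+\varepsilon a^2$ on $J$. Then $\phi_\sigma(a_\sigma)\le1+3\varepsilon$. Strong convexity and (F1) yield
$$\varepsilon(a_\sigma-a_{\sigma'})^2\le\max_J|\phi_\sigma-\phi_{\sigma'}|=O\big(\|\sigma-\sigma'\|_1^{2\delta}\big).\tag{17}$$

**Step 4: Norming operators.** For a point $\nu=(z_\nu,\zeta_\nu)$ of $\Sigma\times\mathbb S$, the polar decomposition gives
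$$\hat X(\nu)=c(\nu)\,U_\nu\sigma_\nu^{z_\nu},$$
with a unitary $U_\nu$ and a state $\sigma_\nu$, both block diagonal. Here we fix a lift of $z_\nu$ to $\mathbb C$, and use nearby lifts for nearby points. Put
$$\tilde\sigma_\nu:=U_\nu\sigma_\nu U_\nu^\dagger,\qquad\bar a(\nu):=\tfrac12(a_{\sigma_\nu}+a_{\tilde\sigma_\nu})\in J,\qquad x_\nu(z):=\sigma_\nu^{1-z}U_\nu^\dagger .$$
Note that $\|x_\nu(z)\|_{(1-z)}=1$. We need three properties.

*(i) If $\nu'=(z',\zeta')$ is within distance $\Delta$ of $\nu$, then*
$$\operatorname{Tr}[\hat X(\nu')x_\nu(z')]=c(\nu')\,(1+O(\Delta)).\tag{18}$$

The entire functions $\operatorname{Tr}[\hat X_i(z)x_\nu(z)]$ are $O(1)$ for $0\le a\le1$. By Cauchy's estimate, their derivatives are $O(1)$ for $\delta\le a\le1-\delta$. Hence the left side of (18) equals $c(\nu)+O(\Delta)$. Its modulus is at most $c(\nu')$. Exchanging $\nu$ and $\nu'$ gives $c(\nu')=c(\nu)+O(\Delta)$, and (18) follows.

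*(ii) The function $\bar a$ has a modulus of continuity $\varpi$ that depends only on $\Lambda$ and $\varepsilon$.*

After division by $c(\nu')$, the left side of (18) equals
$$\operatorname{Tr}[U_{\nu'}\sigma_{\nu'}^{z'}\sigma_\nu^{1-z'}U_\nu^\dagger]=\operatorname{Tr}[\tilde\sigma_\nu^{1-z'}\tilde\sigma_{\nu'}^{z'}U_{\nu'}U_\nu^\dagger].$$
So $\|\sigma_{\nu'}^{z'}\sigma_\nu^{1-z'}\|_1$ and $\|\tilde\sigma_\nu^{1-z'}\tilde\sigma_{\nu'}^{z'}\|_1$ are both at least $1-O(\Delta)$.

For states $\sigma,\sigma'$ and $\delta\le a\le1-\delta$, (F3) gives $\|\sigma^z\sigma'^{1-z}\|_1\le\|\sqrt\sigma\sqrt{\sigma'}\|_1^{2\delta}$. By the Fuchs–van de Graaf inequality, $\|\sigma_\nu-\sigma_{\nu'}\|_1$ and $\|\tilde\sigma_\nu-\tilde\sigma_{\nu'}\|_1$ are thus $O(\sqrt\Delta)$. Now apply (17).

*(iii) If $|a-\bar a(\nu)|\le\delta\eta$, then*
$$e^{\ell(a)}\|\operatorname{Tr}_{\hat A}[\rho^zx_\nu(z)]\|_{(z)}\le1+4\varepsilon.\tag{19}$$

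Put $a_1:=a_{\sigma_\nu}+a-\bar a(\nu)$ and $a_2:=a_{\tilde\sigma_\nu}+a-\bar a(\nu)$, so that $a_1+a_2=2a$. By Step 3, $\phi_{\sigma_\nu}(a_1)$ and $\phi_{\tilde\sigma_\nu}(a_2)$ are at most $1+4\varepsilon$.

Every operator $y$ on $B$ with $\|y\|_{(1-z)}=1$ has the form $\tau^{1-z}V^\dagger$, with $\tau$ a state and $V$ a unitary. Put $\xi:=\sigma_\nu\otimes\tau$, $W:=U_\nu\otimes V$ and $\tilde\xi:=W\xi W^\dagger$. With $z=a+\mathrm it$,
$$\operatorname{Tr}[\rho^z(x_\nu(z)\otimes y)]=\operatorname{Tr}\Big[\rho^{\mathrm it}\big(\rho^{\frac{a_1}2}\xi^{\frac{1-a_1}2}\big)\,\xi^{-\mathrm it}W^\dagger\big(\tilde\xi^{\frac{1-a_2}2}\rho^{\frac{a_2}2}\big)\Big].$$
By the Cauchy–Schwarz inequality, the modulus is at most
$$\big(\operatorname{Tr}[\rho^{a_1}\xi^{1-a_1}]\operatorname{Tr}[\rho^{a_2}\tilde\xi^{1-a_2}]\big)^{1/2}\le e^{-\ell(a)}\big(\phi_{\sigma_\nu}(a_1)\,\phi_{\tilde\sigma_\nu}(a_2)\big)^{1/2}.$$
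Maximizing over $y$ proves (19).

**Step 5: The contour.** Fix a constant $\Delta>0$ such that $\Delta+\varpi(2\Delta)\le\delta\eta$ and the error term in (18) has modulus at most $\varepsilon/2$. Fix a finite smooth partition of unity $(\psi_\nu)$ on $\Sigma\times\mathbb S$, with each $\psi_\nu$ supported within distance $\Delta$ of a base point $\nu$. This partition is chosen independently of $\rho$, $\omega$ and $n$. Define
$$x:=\sum_\nu\psi_\nu\,x_\nu(z),\qquad u_i:=\operatorname{Tr}[\hat X_i(z)x],\qquad w:=\frac{u}{\zeta\cdot u},\qquad\chi:=\sum_{\nu:\ \operatorname{Re}z_\nu>\bar a(\nu)}\psi_\nu .$$

By (18), $|\zeta\cdot u|\ge c(z,\zeta)/(1+\varepsilon)$. Together with the derivative bounds in (i), this shows that the $C^1$ norm of $w$ is $O(1)$. The same holds for $\chi$. Since $\bar a\in J$ and $\Delta<\delta$, the function $\chi$ has the boundary values required in Lemma 10.

Consider a point with $0<\chi<1$, and call $\nu$ *active* if $\psi_\nu>0$ there. The number $\operatorname{Re}z_\nu-\bar a(\nu)$ is positive for one active base point and nonpositive for another. For every active $\nu$, the number $a-\bar a(\nu)$ lies within $\Delta+\varpi(2\Delta)$ of both of these. Hence $|a-\bar a(\nu)|\le\delta\eta$.

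So (19) holds for every active $\nu$, and by convexity it holds for $x$. With (16), we obtain
$$e^{\ell(a)}\|X(z,\zeta)\|_{(z)}\|Y(z,w)\|_{(z)}+\varepsilon\le(1+\varepsilon)(1+6\varepsilon)+\varepsilon\le e^{8\varepsilon}.$$
Lemma 10 and (15) now give (14). This proves part (a). ∎

#### b. Proof of optimality

This is the usual Nussbaum–Szkoła converse [9, 17]. Let $R>0$. For a product state $\xi$, put
$$H_\xi(R):=\sup_{s\in(0,1)}\frac{-\log Q_s(\xi\|\rho)-(1-s)R}{s},$$
so that $E_\rho=\inf_\xi H_\xi$.

Mixing each factor of $\xi$ with a faithful state, with weight $t$, gives a product state $\xi'\ge(1-t)^2\xi$. By operator monotonicity, $H_{\xi'}\le H_\xi-2\log(1-t)$. So the infimum may be restricted to faithful $\xi$.

For faithful $\xi$, the function $\psi(s):=\log Q_s(\xi\|\rho)$ extends continuously to $[0,1]$, with $\psi(0)=0$. In particular, $0\le H_\xi(R)<\infty$. If $E>H_\xi(R)$, then
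$$c:=\min_{s\in[0,1]}\big(\psi(s)+(1-s)R+sE\big)>0 .$$

For finite measures $P,Q$ on a countable set, Chernoff's theorem [16] states that
$$\frac1n\log\sum\min(P^{\otimes n},Q^{\otimes n})\to\inf_{s\in(0,1)}\log\sum P^{1-s}Q^s .$$
Apply it to $P(\lambda,\mu)=e^R\lambda\operatorname{Tr}[\Pi_\lambda\Pi'_\mu]$ and $Q(\lambda,\mu)=e^E\mu\operatorname{Tr}[\Pi_\lambda\Pi'_\mu]$, built from the spectral decompositions of $\rho$ and $\xi$. By (F2), all tests satisfy
$$e^{nR}\alpha_n(T)+e^{nE}\beta_n(T)\ge\tfrac12e^{nc-o(n)}.$$
Thus $\hat\beta_n(e^{-nR})\ge e^{-nE}$ for large $n$. It follows that $\limsup_n-\frac1n\log\hat\beta_n(e^{-nR})\le E_\rho(R)$.

#### c. Completion of the proof

Part (a) gives
$$\liminf_n-\tfrac1n\log\hat\beta_n(e^{-nR})\ge E_+:=\lim_{R'\downarrow R}E_\rho(R').$$
It remains to find a product state $\xi$ with $H_\xi(R)\le E_+$. Since $E_+\le E_\rho(R)$, this also shows that the infimum in (2) is attained.

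Choose product states $\xi_k=\sigma_k\otimes\tau_k$ with $H_{\xi_k}(R+\frac1k)\le E_++\frac1k$. Along a subsequence, $\sigma_k$ and $\tau_k$ converge weak-$*$ to positive operators of trace at most one. Let $\xi$ be the tensor product of the limits.

Let $K:=\rho^{1-s}$, and let $\Pi$ be a product of finite-rank projections. The inequalities of Hölder and Jensen (for operators) give
$$Q_s(\xi_k\|\rho)\le\|K-\Pi K\Pi\|_{1/(1-s)}+\operatorname{Tr}[K(\Pi\xi_k\Pi)^s].$$
Let $k\to\infty$ and then $\Pi\uparrow1$. By (F1), $Q_s(\xi\|\rho)\ge e^{-sE_+-(1-s)R}$ for all $s\in(0,1)$. So $\xi\ne0$, and its normalization has the required property. This proves part (b). ∎

### 2. Proof of Corollary 4

Let $0<R<T(A:B)_\rho$. If $E_\rho(R)=0$, then a minimizer $\xi$ in (2) satisfies $D_s(\xi\|\rho)\le R$ for all $s<1$. This implies $D(\xi\|\rho)\le R$, a contradiction. Hence $E_\rho(R)>0$, and Theorem 3 gives $\hat\alpha_n(\varepsilon)\le e^{-nR}$ for large $n$.

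Conversely, if $\beta_n(T)\le\varepsilon$, then data processing gives
$$nD(\xi\|\rho)\ge-(1-\varepsilon)\log\alpha_n(T)-\log2$$
for every product state $\xi$. ∎

### 3. Proofs of Theorem 5 and Corollary 7

By (F1), $L_s$ is continuous in $\rho$. By truncation, we may therefore assume finite dimensions. Theorem 1, (F2) and (12) provide, for every $v>0$, a test with
$$\alpha_n(T)+v\,\beta_n(T)\le v^sP_n^{1-s}.$$
Choose $v$ such that the right side equals $\varepsilon$. Then $\alpha_n(T)\le\varepsilon$ and $\beta_n(T)\le\varepsilon/v=(P_n/\varepsilon)^{1/r}$.

The remaining claims of the theorem follow from
$$\log P_n\le-nL_s+e^{L_s}\sum_{k\le n}k^{-r}.$$
The sum is at most $n^{1-r}/(1-r)$ for $r<1$, and at most $1+\log n$ for $r=1$.

For the corollary, take $s=\frac12$ and $L:=L_{1/2}\le1$. Then
$$P_n\le\Big(\frac{1+e^{-L}}2\Big)^{n-1}\le e^{-3L(n-1)/8},$$
which gives the upper bound. If both errors are at most $\varepsilon$, data processing gives $Q_{1/2}(\xi\|\rho)^n\le2\sqrt\varepsilon$ for every product state $\xi$. Hence $e^{-nL}\le4\varepsilon$, which gives the lower bound. ∎

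### 4. Proof of Proposition 6

**The states.** Put $r:=\frac s{1-s}$ and $b:=\frac1{1-r}>1$. Let the distribution $p$ have $p_1=\frac12$, $p_2=\frac14$, and mass $\frac1{4d}$ on each of $d$ further symbols. Let $\rho:=\sum_xp_x|xx\rangle\langle xx|$.

Since $\langle x|\sigma^s|x\rangle\le\langle x|\sigma|x\rangle^s$, Hölder's inequality gives $Q_s(\sigma\otimes\tau\|\rho)\le(\sum_xp_x^b)^{1-2s}$. Equality holds for $\sigma=\tau\propto\operatorname{diag}(p^b)$. Thus $L_s(\rho)=-\frac1b\log\sum_xp_x^b$. As $d\to\infty$, this increases to
$$L:=-\tfrac1b\log(p_1^b+p_2^b)<\log2 .$$
Let $\rho_n$ be this state, with $d\ge n$ so large that $L-L_s(\rho_n)\le1/n$.

Let $\mu\propto(p_1^b,p_2^b)$, and let $H$ denote the Shannon entropy. Every distribution $\nu$ on $\{1,2\}$ satisfies
$$D(\nu\|p)+rH(\nu)=L+\tfrac1bD(\nu\|\mu).\tag{20}$$
Put $R:=D(\mu\|p)=L-rH(\mu)\in(0,\log2)$. For these states, $R^L_{1/2}=-\log p_1=\log2$ [1, Appendix B.3]. Also,
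$$n\,\tfrac{1-s}s\big(L_s(\rho_n)-R\big)=nH(\mu)+O(1).\tag{21}$$

**A set that cannot be rejected.** Put $k:=\lfloor n^{1-r}/(8e^3)\rfloor$ and $m:=n-k$. The derivative of the binary entropy at $\mu$ is nonzero. So for large $n$, there is a type $\nu=(n_1,n_2)/m$ with
$$mH(\nu)=nH(\mu)-k\log n-3k+O(1),\qquad|\nu-\mu|=O(k\log n/n).$$
In particular, $mD(\nu\|\mu)=o(k)$. By Stirling's formula, $N:=\frac{n!}{n_1!\,n_2!}$ satisfies
$$\log N=k\log n+mH(\nu)+o(k)=nH(\mu)-3k+o(k).$$

Let $\mathcal A$ be the set of pairs $(x^n,x^n)$ in which $x^n$ consists of $n_1$ ones, $n_2$ twos, and $k$ distinct further symbols. It has $N\binom dk$ elements, which are equally likely under the null hypothesis. By $\binom dk\ge(d/k)^k$ and (20), the logarithm of its probability is at least
$$k\log\frac n{4k}-mD(\nu\|p)+o(k)=-nR+k\Big(\log\frac{n^{1-r}}{4k}-3r+L\Big)+o(k)\ge-nR+k\log2+o(k).$$
For large $n$, this probability exceeds $2e^{-nR}$. A test with $\alpha_n(T)\le e^{-nR}$ therefore accepts a uniformly random element of $\mathcal A$ with probability at least $\frac12$.

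**The alternative.** Choose a uniformly random $k$-subset of the further symbols. Let $\sigma=\tau$ be diagonal, with masses $n_1/n$ and $n_2/n$ on the symbols $1$ and $2$, and mass $1/n$ on each chosen symbol.

The average of $\sigma^{\otimes n}\otimes\tau^{\otimes n}$ is constant on $\mathcal A$. Its total mass there is $Nq^2$, where $q:=n_1^{n_1}n_2^{n_2}/n^n$. Stirling's formula gives $Nq=e^{-k+o(k)}$. Hence
$$\hat\beta_n(e^{-nR})\ge\tfrac12Nq^2=\exp\big(-nH(\mu)+k+o(k)\big).$$
Together with (21) and $1-r=\frac{1-2s}{1-s}$, this proves the claim. ∎
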